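\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\sumi}{\sum_{i=1}^{n}}
\newcommand{\sumb}{\sum_{b=1}^{B}}

\begin{document}

\begin{center}
{\LARGE\bf Sample Splitting as a Weighted M-Estimator:\\[2mm]
A Short Proof of Equivalence to\\[2mm] Stacked Estimating Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

A score fitted to one part of a data set is often used as a covariate in a second model, fitted to the remaining part. Kravitz, Carroll and Ruppert found that averaging the estimates over many random splits is asymptotically the same as solving both estimating equations on the whole sample. We give a short, self-contained proof. Each split, and the whole sample too, solves a weighted version of one estimating equation. A single inequality shows that all these equations have roots that agree with their linear approximations up to a small \emph{relative} error, and relative errors can be averaged. No M-estimation theory, second derivative or rate for the remainder is used. With $n$ observations and $B\to\infty$ splits, the original condition $B=o(n^{1/2-a})$, $a>0$, is relaxed to $\log B=o(n)$, and any splitting fraction is allowed.

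\medskip\noindent
\underline{\bf Key Words}: Estimating equations; M-estimation; Sample splitting; Two-stage estimation.

\medskip\noindent
\underline{\bf Short title}: Sample Splitting as a Weighted M-Estimator

\section{Introduction}\label{sec:intro}

Many analyses have two stages, with the output of the first serving as an input to the second. In epidemiology, for instance, several behaviors are condensed into one score, and the score is then related to mortality. An analyst who has only one cohort can give each stage its own random part of the data. To make the answer depend less on the luck of the draw, the split can be repeated and the results combined, as \citet{meinshausen} do for p-values.

\citet{kcr}, henceforth KCR, study the mean of $B$ such two-stage estimates. Their main result is that, as $n$ and $B$ grow, this mean has the same first-order expansion as the stacked estimating equations estimator, which does not split the data at all. Their argument is presented as a sketch. It takes the asymptotic linearity of each stage as known, substitutes one expansion into the other, and replaces three random matrices by their limits. It then invokes a remainder rate, following \citet{carroll96}, in order to average over the splits, and compares the outcome with a separate expansion of the stacked estimator.

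We replace these steps by one inequality, which applies at once to both stages, to every split and to the stacked estimator. It bounds each remainder by a small multiple of the corresponding linear term. The linear terms are sample means, so two variance calculations finish the proof. The only outside facts needed are the textbook ones listed in Appendix~\ref{app:assume}.

The problem resembles bagging of estimating equations, which was studied by \citet{chenhall}. For subsamples that are a vanishing fraction of the data, \citet{zou} use a second-order expansion and a limit theorem for incomplete U-statistics. \citet{gao} compute the variance of the averaged linear term, as we do. They handle the remainder with a moment bound from the divide-and-conquer literature, assuming a convex loss, a compact parameter space and eighth moments. Neither of these two papers fits a second model to the held-out data. \citet{fava} does, and allows very general first stages. His proof goes through split-sample empirical processes, and his target depends on the fitted first stage.

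Our devices also have precedents. Resampling is written as random weighting of an estimating equation by \citet{chatterjee}, and \citet{giordano} linearize uniformly over a set of weights. The use of Brouwer's theorem to find a consistent root goes back to \citet{aitchison}. The closest technique is that of \citet{kuchibhotla}, who builds on \citet{yuan} and uses a fixed point argument to bound the error and the remainder of an M-estimator by multiples of its linear term. What we add is the observation that a bound of this form holds for all the splits together, with only a first moment on the derivative, and that nothing more is needed to average the remainders.

Section~\ref{sec:example} uses an example to locate the difficulty. Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on them. The assumptions and the complete proofs are in the Appendix.

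\section{Motivating Example: A Score Used as a Covariate}\label{sec:example}

KCR were led to the problem by a physical activity score. A small version, taken from their simulations, has binary responses $W$ and $Y$ with
\[
\pr(W=1\mid X)=H(X\trans\theta),\qquad \pr(Y=1\mid X)=H\{\beta f(X;\theta)\},
\]
where $H$ is the logistic function and the score is $f(X;\theta)=2+1.5(X\trans\theta)^2$. The two stages use the estimating functions $X\{W-H(X\trans\theta)\}$ and $f(X;\theta)[Y-H\{\beta f(X;\theta)\}]$.

Standard theory gives each split a linear expansion whose remainder is small in probability. This is not enough when $B\to\infty$, whatever the rate. If $\xi_1,\dots,\xi_B$ are independent, and each equals $B$ with probability $B^{-1/2}$ and zero otherwise, then each is zero with probability tending to one, yet their mean tends to infinity in probability. A bound on the expected remainder would be enough. In the example, however, the second equation has no solution when all the held-out responses equal one, and this has positive probability for every $n$. We therefore arrange the proof so that no moment of an estimator is ever taken.

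\section{Sample Splitting Methodology}\label{sec:method}

\subsection{Basic Formulation}

The observations $O_i=(W_i,Y_i,X_i,Z_i)$, $i=1,\dots,n$, are independent and identically distributed. The first stage has a parameter $\theta\in\mathbb{R}^p$ and an $\mathbb{R}^p$-valued estimating function $\Psi$. The second has a parameter $\beta\in\mathbb{R}^q$ and an $\mathbb{R}^q$-valued estimating function $\K$, which may depend on $\theta$ directly or through a score $f(X;\theta)$. Put
\[
\gamma=\begin{pmatrix}\theta\\ \beta\end{pmatrix},\qquad
g_i(\gamma)=\begin{pmatrix}\Psi(W_i,X_i,Z_i,\theta)\\ \K(Y_i,X_i,Z_i,\beta,\theta)\end{pmatrix}.
\]
The true value $\gamma_*$, with blocks $\theta_*$ and $\beta_*$, satisfies $E\,g_i(\gamma_*)=0$. The stacked estimator $\wh\gamma_0$ solves $\sumi g_i(\gamma)=0$.

\subsection{A Single Split}

Fix $0<\pi<1$. Split $b$ is described by independent Bernoulli$(\pi)$ variables $\delta_{1b},\dots,\delta_{nb}$, drawn independently of the data. The observations with $\delta_{ib}=1$ give $\wh\theta_b$, and the others then give $\wh\beta_b$:
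\[
\sumi\delta_{ib}\Psi(W_i,X_i,Z_i,\wh\theta_b)=0,\qquad
\sumi(1-\delta_{ib})\K(Y_i,X_i,Z_i,\wh\beta_b,\wh\theta_b)=0.
\]
Divide the first equation by $\pi$ and the second by $1-\pi$. The pair then says that $\wh\gamma_b$, with blocks $\wh\theta_b$ and $\wh\beta_b$, is a root of
\begin{equation}\label{eq:weighted}
\sumi D_{ib}\,g_i(\gamma)=0,\qquad
D_{ib}=I+(\delta_{ib}-\pi)J,\qquad
J=\begin{pmatrix}\pi^{-1}I_p&0\\0&-(1-\pi)^{-1}I_q\end{pmatrix}.
\end{equation}

\subsection{Many Splits}

Draw the splits $b=1,\dots,B$ independently, where $B=B_n$ is nonrandom. The sample splitting estimator is $\wh\gamma=B^{-1}\sumb\wh\gamma_b$, with blocks $\wh\theta$ and $\wh\beta$.

We also set $\delta_{i0}=\pi$, so that $D_{i0}=I$. The stacked estimator is then the case $b=0$ of \eqref{eq:weighted}, and it needs no separate treatment.

\section{Asymptotic Theory}\label{sec:theory}

Throughout, Conditions (C1)--(C3) of Appendix~\ref{app:assume} hold, $n\to\infty$ and $\log B=o(n)$. This includes $B=1$ and any fixed $B$. We write $|\cdot|$ for the Euclidean norm and its operator norm. ``With high probability'' means on an event whose probability tends to one.

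Let $\dot g_i$ be the Jacobian of $g_i$ at $\gamma_*$, and define
\[
\Phi=E\,\dot g_i=\begin{pmatrix}\Phi_{11}&0\\ \Phi_{21}&\Phi_{22}\end{pmatrix},\qquad
\A_{ib}=-\Phi^{-1}D_{ib}\,g_i(\gamma_*),\qquad
S_b=n^{-1}\sumi\A_{ib}.
\]
To match the notation of KCR, let $\Psi_i$ and $\K_i$ be the blocks of $g_i(\gamma_*)$, and put $\Omega=\pi\Phi_{11}$, $\Delta=(1-\pi)\Phi_{21}$ and $\Lambda=(1-\pi)\Phi_{22}$. Inverting the triangular matrix $\Phi$ gives
\begin{equation}\label{eq:blocks}
\A_{ib}=\begin{pmatrix}
-\Omega^{-1}\delta_{ib}\Psi_i\\
-\Lambda^{-1}(1-\delta_{ib})\K_i+\Lambda^{-1}\Delta\Omega^{-1}\delta_{ib}\Psi_i
\end{pmatrix}.
\end{equation}

\subsection{Single Split Asymptotics}\label{sec:single}

The first result describes the individual splits.

\begin{proposition}\label{prop:single}
There is a closed ball $\mathcal N$ centered at $\gamma_*$, of fixed positive radius, for which the following holds. For every $\epsilon>0$, with high probability, simultaneously for $b=0,\dots,B$, equation \eqref{eq:weighted} has a root in $\mathcal N$, and every root $\wh\gamma_b$ in $\mathcal N$ satisfies
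\begin{equation}\label{eq:relative}
|\wh\gamma_b-\gamma_*-S_b|\le\epsilon\,|S_b|.
\end{equation}
\end{proposition}

When the solutions are unique, as KCR take them to be, these roots are their estimators. We do not need uniqueness. From now on $\wh\gamma_b$ is any statistic that is a root in $\mathcal N$ whenever such a root exists.

\subsection{Multiple Split Asymptotics}\label{sec:multiple}

Averaging \eqref{eq:relative} gives the next result. Let $\bar S=B^{-1}\sumb S_b$.

\begin{proposition}\label{prop:multiple}
We have $\wh\gamma-\gamma_*=\bar S+o_P(n^{-1/2})$ and $\wh\gamma_0-\gamma_*=S_0+o_P(n^{-1/2})$.
\end{proposition}

By \eqref{eq:blocks}, this contains the expansions of KCR for one split and for a fixed number of splits. They write those with random matrices that converge in probability to $\Omega$, $\Delta$ and $\Lambda$, which for fixed $B$ changes $\bar S$ only by $o_P(n^{-1/2})$.

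\subsection{Increasing Number of Splits Asymptotics}\label{sec:increasing}

As $B$ grows, the splitting indicators average out of $\bar S$, and we obtain the main theorem.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3), let $0<\pi<1$, and let $B\to\infty$ with $\log B=o(n)$. Then
\[
n^{1/2}(\wh\gamma-\wh\gamma_0)\to0\quad\text{in probability}.
\]
Moreover,
\begin{align}
n^{1/2}(\wh\theta-\theta_*)&=-\Omega^{-1}n^{-1/2}\sumi\pi\Psi_i+o_P(1),\label{eq:theta}\\
n^{1/2}(\wh\beta-\beta_*)&=-\Lambda^{-1}n^{-1/2}\sumi(1-\pi)\K_i
+\Lambda^{-1}\Delta\Omega^{-1}n^{-1/2}\sumi\pi\Psi_i+o_P(1),\label{eq:beta}
\end{align}
and the stacked estimator has the same expansions. Both $n^{1/2}(\wh\gamma-\gamma_*)$ and $n^{1/2}(\wh\gamma_0-\gamma_*)$ are asymptotically normal with mean zero and covariance $\Phi^{-1}\mathrm{cov}\{g_1(\gamma_*)\}(\Phi^{-1})\trans$.
\end{theorem}

Equations \eqref{eq:theta}--\eqref{eq:beta} are equations (7)--(8) of KCR, in the form given in their (A.6). KCR require $B=o(n^{1/2-a})$ with $a>0$, and they state the equivalence for $\pi=1/2$.

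\section{Discussion}\label{sec:discussion}

The equivalence has a simple cause. A split multiplies the terms of the stacked equation by random weights whose mean is the identity. To first order the root is linear in the weights, so averaging the roots amounts to averaging the weights. Neither the value of $\pi$ nor the order in which the two stages are solved enters into this.

The one delicate point is to carry the first-order approximation through a growing number of splits. A relative error bound does this because the factor $\epsilon$ in \eqref{eq:relative} is common to all the splits, while the factors $|S_b|$ have moments even when the estimators do not. The growth condition on $B$ is used only in Lemma~\ref{lem:lln}, and Appendix~\ref{app:examples} shows that it cannot be weakened under our assumptions. We have not considered nonsmooth estimating functions or the estimation of the limiting covariance.

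\section*{Appendix: Technical Arguments}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Assumptions}\label{app:assume}

The estimating functions are measurable in the data and satisfy the following conditions.
\begin{itemize}
\item[(C1)] $E\,g_i(\gamma_*)=0$ and $E|g_i(\gamma_*)|^2<\infty$.
\item[(C2)] There are $R>0$ and an integrable $L_i=L(O_i)$ such that, almost surely, the map $t\mapsto g_i(\gamma_*+t)$ is continuous on $|t|\le R$, is differentiable at $t=0$, and satisfies $|g_i(\gamma_*+t)-g_i(\gamma_*)|\le L_i|t|$ for $|t|\le R$.
\item[(C3)] $\Phi_{11}$ and $\Phi_{22}$ are nonsingular.
\end{itemize}

KCR list differentiability assumptions and leave the moment and rank conditions to standard M-estimation theory. Conditions (C1)--(C3) are a weak form of the standard ones; compare \citet[Theorems 3.4 and 6.1]{newey}. In particular, the mean value inequality gives (C2) whenever $g_i$ is differentiable near $\gamma_*$ and its Jacobian has an integrable bound there. Some bound of this kind is needed for the expansions to be true; see Appendix~\ref{app:examples}. We do not use the second derivatives or the unbiasedness that KCR assume.

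Besides Markov's inequality, dominated convergence, the law of large numbers and the central limit theorem, we use two results. Brouwer's theorem says that a continuous map of a closed Euclidean ball into itself has a fixed point. The inequality of \citet{hoeffding} says that the mean of $n$ independent, centered variables in $[-M,M]$ exceeds $\epsilon$ in absolute value with probability at most $2\exp\{-n\epsilon^2/(2M^2)\}$. For $B=o(n)$, which covers the range of KCR, Chebyshev's inequality can replace it.

\subsection{The Relative Error Bound from Section~\ref{sec:single}}

\begin{lemma}\label{lem:lln}
If $h_i=h(O_i)$ is an integrable vector or matrix with $p+q$ rows, then
\[
\max_{0\le b\le B}\Big|n^{-1}\sumi D_{ib}h_i-E\,h_1\Big|=o_P(1).
\]
\end{lemma}

\begin{proof}
By the law of large numbers and the form of $D_{ib}$, it suffices to show that $\max_{1\le b\le B}|n^{-1}\sumi(\delta_{ib}-\pi)h_i|=o_P(1)$ for scalar $h$. Write $h_i=h_i'+h_i''$ with $h_i'=h_i1(|h_i|\le M)$. Hoeffding's inequality applies to the terms $(\delta_{ib}-\pi)h_i'$ for each $b$. The $h_i''$ contribute at most $n^{-1}\sumi|h_i''|$, which does not involve $b$. Hence
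\[
\pr\Big\{\max_{1\le b\le B}\Big|n^{-1}\sumi(\delta_{ib}-\pi)h_i\Big|>2\epsilon\Big\}
\le 2B\exp\{-n\epsilon^2/(2M^2)\}+\epsilon^{-1}E|h_1''|.
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The point $\gamma_*+t$ is a root of \eqref{eq:weighted} exactly when $t$ is a fixed point of
\[
T_b(t)=t-\Phi^{-1}n^{-1}\sumi D_{ib}\,g_i(\gamma_*+t).
\]
Note that $T_b(0)=S_b$. For $0<r\le R$ let
\[
m_i(r)=\sup_{0<|t|\le r}|g_i(\gamma_*+t)-g_i(\gamma_*)-\dot g_it|\,/\,|t|,
\]
which is measurable by continuity in $t$. By (C2), $|\dot g_i|\le L_i$, $m_i(r)\le2L_i$, and $m_i(r)\to0$ as $r\to0$. Thus $E\,m_1(r)\to0$ by dominated convergence. Let $\kappa=|\Phi^{-1}|/\min(\pi,1-\pi)$, which bounds every $|\Phi^{-1}D_{ib}|$. For $|t|\le r$,
\[
|T_b(t)-S_b|\le\Big\{\Big|I-\Phi^{-1}n^{-1}\sumi D_{ib}\,\dot g_i\Big|
+\kappa\,n^{-1}\sumi m_i(r)\Big\}\,|t|.
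\]
The first term in braces is $o_P(1)$ uniformly in $b$, by Lemma~\ref{lem:lln}. The second does not involve $b$ and converges to $\kappa E\,m_1(r)$. Given $\epsilon>0$, choose $r(\epsilon)$ with $\kappa E\,m_1\{r(\epsilon)\}<\epsilon$. Then, with high probability,
\begin{equation}\label{eq:key}
|T_b(t)-S_b|\le\epsilon|t|\qquad\text{for all }|t|\le r(\epsilon)\text{ and }0\le b\le B.
\end{equation}

Let $\mathcal N$ have radius $r=r(1/2)$. Lemma~\ref{lem:lln} with $h_i=g_i(\gamma_*)$ gives $\max_b|S_b|=o_P(1)$. So, with high probability,
\[
|T_b(t)|\le|S_b|+|t|/2\le r\qquad\text{for all }|t|\le r\text{ and }0\le b\le B.
\]
By Brouwer's theorem each $T_b$ then has a fixed point in $|t|\le r$, and by the same display every such fixed point $t_b$ has $|t_b|\le2|S_b|$. With high probability, therefore, all these fixed points lie in $|t|\le r(\epsilon/2)$, where \eqref{eq:key} gives
\[
|t_b-S_b|\le(\epsilon/2)|t_b|\le\epsilon|S_b|.\qedhere
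\]
\end{proof}

\subsection{The Averaged Expansion from Section~\ref{sec:multiple}}

\begin{proof}[Proof of Proposition~\ref{prop:multiple}]
Each $S_b$ is the mean of $n$ independent, centered vectors $\A_{ib}$ with $|\A_{ib}|\le\kappa|g_i(\gamma_*)|$. Hence $E|S_b|\le(E|S_b|^2)^{1/2}\le\sigma n^{-1/2}$, where $\sigma^2=\kappa^2E|g_1(\gamma_*)|^2$. By \eqref{eq:relative}, with high probability,
\[
|\wh\gamma-\gamma_*-\bar S|\le\epsilon B^{-1}\sumb|S_b|.
\]
Markov's inequality, applied to the right side, gives
\[
\limsup_{n\to\infty}\,\pr\big(n^{1/2}|\wh\gamma-\gamma_*-\bar S|>x\big)\le\epsilon\sigma/x
\]
for every $x>0$, and $\epsilon$ is arbitrary. The same argument with the single index $b=0$ applies to $\wh\gamma_0$.
\end{proof}

\subsection{Asymptotic Equivalence to Stacked Estimating Equations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $V_i=-\Phi^{-1}Jg_i(\gamma_*)$. By \eqref{eq:weighted},
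\[
\bar S-S_0=(nB)^{-1}\sumi\sumb(\delta_{ib}-\pi)V_i.
\]
Given the data, the $nB$ summands are independent and centered. Therefore
\[
nE|\bar S-S_0|^2=\pi(1-\pi)E|V_1|^2/B\to0.
\]
By Proposition~\ref{prop:multiple}, both $\wh\gamma-\gamma_*$ and $\wh\gamma_0-\gamma_*$ equal $S_0+o_P(n^{-1/2})$. This proves the equivalence. Formula \eqref{eq:blocks} with $\delta_{i0}=\pi$ gives \eqref{eq:theta} and \eqref{eq:beta}, and the central limit theorem for $S_0$ gives the normal limit.
\end{proof}

\subsection{Two Examples Concerning the Assumptions}\label{app:examples}

These examples are not part of the proof. In both, $\K=Y-\beta$ with $Y$ bounded.

\emph{Smoothness alone is not enough.} Let $W$ be standard normal, let $X$ be independent of $W$ and uniform on $(0,1)$, and take $\Psi=W-\theta-(\theta/X)^3$. Every condition holds at $\theta_*=0$ except the integrability of $L_i$. The full-sample equation $\sumi W_i=n\theta+\theta^3\sumi X_i^{-3}$ has a unique root, and this root satisfies
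\[
|\theta|^3\le\Big|\sumi W_i\Big|\,\min_iX_i^3=O_P(n^{-5/2}).
\]
The root is therefore $o_P(n^{-1/2})$, whereas the expansion would make it $n^{-1}\sumi W_i+o_P(n^{-1/2})$. The same happens for a single split.

\emph{The growth condition is sharp.} Suppose that $B\ge e^{cn}$ along a subsequence, for some $c>0$. Choose $0<\lambda<1/2$ with $e^c(1-\pi)^{2\lambda}>1$, let $X$ be Bernoulli$(\lambda)$, and take $\Psi=1-X\theta$. Conditions (C1)--(C3) hold with $\theta_*=1/\lambda$. With high probability $\sumi X_i\le2\lambda n<n$. Given such data, the first part of a split is nonempty and contains only observations with $X_i=0$ with probability at least $\pi(1-\pi)^{2\lambda n}$. In that case the equation for $\theta$ has no solution. The splits are independent and $B\pi(1-\pi)^{2\lambda n}\to\infty$ along the subsequence, so there, with high probability, some split has no estimate to average.

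\end{document}
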